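# Undecidability of Finite Termination for the Alternating Minimization Algorithm with Variable Stepsizes under Lower PLK Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bento, Mordukhovich, Mota, and Soubeyran showed that a convergent run of the proximal alternating minimization algorithm either terminates or converges superlinearly if the Polyak-Łojasiewicz-Kurdyka (PLK) exponent at its limit lies in $(0,1/2)$. We prove that, under their assumptions, no algorithm can tell which case occurs. For every rational exponent in this range and every prescribed stepsize interval, deciding whether all runs terminate is $\Pi^0_2$-hard, already for convex, coercive, Lipschitz semialgebraic functions of 22 variables that share one solution set. For one such function and stepsizes of period three, termination from a given rational point is undecidable. Both statements also hold for the classical proximal point algorithm in convex minimization. They rely on nonconstant stepsizes, and the constant case is left open. In contrast, for a coercive structured function with a single stationary point, convex or not, all runs terminate exactly when that point is a sharp minimizer.

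## 1 Introduction

We study the structured problem
$$\text{minimize }\; L(x,y):=f(x)+Q(x,y)+g(y),\qquad (x,y)\in\mathbb R^n\times\mathbb R^m,\tag{1}$$
with lower semicontinuous terms $f,g$ and a smooth coupling $Q$. The *alternating minimization algorithm* of Attouch, Bolte, Redont, and Soubeyran [1] produces $z_k=(x_k,y_k)$ by
$$x_{k+1}\in\arg\min_x\Big\{L(x,y_k)+\tfrac1{2\lambda_k}\|x-x_k\|^2\Big\},\qquad y_{k+1}\in\arg\min_y\Big\{L(x_{k+1},y)+\tfrac1{2\mu_k}\|y-y_k\|^2\Big\},\tag{2}$$
where the stepsizes vary freely in an interval $(r_-,r_+)$.

The main result of Bento, Mordukhovich, Mota, and Soubeyran [6] concerns PLK exponents $q\in(0,1/2)$. It states an alternative: a convergent run *either terminates or converges superlinearly*. Related results for abstract descent methods appear in [5, 15], and [5] gives one-dimensional examples of both cases. Since termination is the conclusion that matters most for the applications in [6], the natural improvement is a criterion that separates the two cases.

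For the convex proximal point algorithm, sufficient conditions for termination go back to Rockafellar [16] and, in the form of weak sharp minima, to Ferris [8]. A necessary and sufficient condition in a one-dimensional setting is given in [4]. We show that such results cannot be completed to an effective criterion. Fix a rational $q\in(0,1/2)$.

- For convex semialgebraic functions with exponent $q$, deciding whether *all runs terminate* is at least as hard as deciding whether a program halts on every input. No effective list of sharpness-type conditions covers all the terminating problems (Theorem 4.4).
- For a single such function and stepsizes of period three, termination *from a given rational point* is undecidable. The three stepsizes may be arbitrarily close to each other (Theorem 4.4).
- Neither phenomenon occurs for convex functions with a unique minimizer. More generally, if $L$ is coercive and has one stationary point, then a run whose value is close to the minimum terminates in the next step or never (Theorem 4.6).

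Our examples have $Q=0$, so the negative results apply to the proximal point algorithm itself. They use the freedom to vary the stepsizes and do not settle the case of constant stepsizes.

Undecidability is well known for general piecewise affine dynamics [7, 10], and we borrow the encoding of programs from that literature. The difficulty is to carry a computation inside a convex proximal iteration. Each step is then the gradient of a convex function, and the whole state collapses superlinearly. In addition, every run that does *not* follow the computation must be made to terminate.

Section 2 collects the assumptions and the background on decidability. Section 3 constructs the functions and finds their smallest PLK exponent. Section 4 analyzes their runs and proves the main theorems. Section 5 comments on the game-theoretic interpretation.

## 2 Basic Assumptions, PLK Conditions, and Decision Problems

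We work under the hypotheses of [1, 6]:

$(\mathcal H)$ The functions $f,g$ are proper and lower semicontinuous, $Q$ is $\mathcal C^1$, and $\nabla Q$ is Lipschitz on bounded sets.

$(\mathcal H_1)$ We have $\inf L>-\infty$, the function $L(\cdot,y_0)$ is proper, and $\lambda_k,\mu_k\in(r_-,r_+)$, where $0<r_-<r_+$.

A *run* is a sequence generated by (2) under these hypotheses. It *terminates* if it is eventually constant. We say that $L$ has the *finite termination property* if all its runs terminate, whatever the starting point and the stepsizes in $(r_-,r_+)$.

We write $\partial$ for the limiting subdifferential and call $z$ *stationary* if $0\in\partial L(z)$. The closed unit ball is $\mathbb B$, and $P_C$ is the projection onto a closed convex set $C$. The following facts are in [1, Section 3].

**Lemma 2.1.** *Every run satisfies $L(z_{k+1})+\frac1{2r_+}\|z_{k+1}-z_k\|^2\le L(z_k)$. Each cluster point $z^*$ of a bounded run is stationary, and $L(z_k)\to L(z^*)$.*

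**Definition 2.2.** The function $L$ satisfies the *PLK condition with exponent* $q\in[0,1)$ at $z^*$ if there are $M,\eta>0$ such that
$$\big(L(z)-L(z^*)\big)^q\le M\operatorname{dist}(0,\partial L(z))$$
for all $z$ near $z^*$ with $L(z^*)<L(z)<L(z^*)+\eta$. Exponents in $(0,1/2)$ are called *lower exponents*.

A set or function is *$\mathbb Q$-semialgebraic* if it, or its graph, is described by a first-order formula built from polynomial inequalities with rational coefficients. Such objects are given to algorithms by their formulas. By Tarski's theorem, the truth of first-order sentences of this kind is decidable [3].

A *first-order condition on $L$* is a sentence of this kind that may also refer to the graph of $L$. Examples include weak sharpness, the PLK condition with a given rational exponent, and the usual conditions on subdifferentials, normal cones, and coderivatives. Each is decidable for $\mathbb Q$-semialgebraic $L$.

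A *three-counter machine* has finitely many integer labels, including an initial label $0$ and a different halting label. Every nonhalting label carries one of two instructions:

- add one to a counter and jump to a specified label;
- test a counter for zero, subtract one if it is positive, and jump according to the test.

On input $N$ the counters start at $(N,0,0)$. Every program can be effectively converted into such a machine that halts on the same inputs [13, Chapter 14]. Hence some fixed machine has an undecidable halting set. Moreover, the set of machines that halt on *every* input is $\Pi^0_2$-complete, so neither it nor its complement is computably enumerable [17].

**Definition 2.3.** A *system* is a $\mathbb Q$-semialgebraic triple $(K,T,\zeta)$ in which $K\subset\mathbb R^d$ is compact, $T:K\to\mathbb R^d$ is Lipschitz, and $\zeta:K\to[0,1]$ is continuous, is not identically zero, and satisfies
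$$\zeta(T\xi)\ge\zeta(\xi)/2\quad\text{whenever }\xi,\,T\xi\in K.$$
A point $\xi\in K$ is *immortal* if $\zeta(\xi)>0$ and its whole orbit under $T$ stays in $K$.

The next lemma uses the standard encoding of counters and the restarting device of [7, 11].

**Lemma 2.4.** *From a three-counter machine one can compute a system with $d=7$ and rational points $\xi_N\in K$ with $\zeta(\xi_N)=2^{-N}$ such that:*

**(i)** *The point $\xi_N$ is immortal if and only if the machine does not halt on input $N$.*

**(ii)** *An immortal point exists if and only if the machine fails to halt on some input.*

*Proof.* Put $I=[0,1/2]\cup\{1\}$. A positive $a\in I$ represents the integer $\lfloor\log_2(1/a)\rfloor$. This integer is zero exactly when $a=1$. Halving $a$ adds one to it, and doubling $a$ subtracts one.

Let $K$ consist of the points $(i,a_0,\dots,a_5)$ with $i$ a nonhalting label and all $a_l\in I$. Let $\zeta=\min_l a_l$, and define $T$ as follows.

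- If $a_5\le1/2$, then $T$ executes instruction $i$ on the counters $a_1,a_2,a_3$ and doubles $a_5$.
- If $a_5=1$, then $T$ *restarts* the machine, sending the point to $(0,a_0,a_0,1,1,a_4/2,a_4/2)$.

The map $T$ is affine on each of finitely many disjoint compact boxes and is therefore Lipschitz. The inequality for $\zeta$ is clear.

Along the orbit of an immortal point, $a_0$ is constant and all $a_l$ are positive. Since $a_5$ doubles between restarts, there are infinitely many restarts. After the $j$th one we have $a_5\le2^{-j}$. The orbit then performs at least $j$ steps of the computation on input $\lfloor\log_2(1/a_0)\rfloor$ without halting. So the machine never halts on that input.

Now let $\xi_N=(0,2^{-N},1,1,1,1,1)$. Along its orbit all $a_l$ remain powers of $1/2$. The orbit can therefore leave $K$ only by reaching the halting label in the computation on input $N$. Both assertions follow. $\square$

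## 3 Convex Functions with a Prescribed Smallest PLK Exponent

Fix a system $(K,T,\zeta)$, a rational $q\in(0,1/2)$, and three distinct rationals $\ell_0,\ell_1,\ell_2\in(r_-,r_+)$. Set
$$p=\frac1{1-q}\in(1,2),\qquad \nu=\frac1{p-1}>1,\qquad \Delta=\tfrac13\min_{i\ne j}|\ell_i-\ell_j|.$$
Then $p\nu=\nu+1=1/q$. Subscripts referring to the three stepsizes are read modulo $3$, except in the symbol $U_3$ below.

We first express $T$ through projections onto three convex cones. The nonlinear cone comes from Minty's correspondence between nonexpansive maps and monotone sets [14]. That cyclic projections onto three sets lack the variational structure available for two is known from [2].

**Lemma 3.1.** *There exist $\varepsilon>0$, closed convex cones $C_0,C_1,C_2\subset\mathbb R^{2d+3}$, and continuous maps $U_0:\mathbb R^d\to C_0$, $U_1:K\to C_1$, $U_2:K\to C_2$ with values of norm one such that $U_0$ is injective and, with $U_3:=U_0\circ T$, the following hold for $j=0,1,2$:*

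**(i)** *$P_{C_{j+1}}U_j(\xi)$ is a positive multiple of $U_{j+1}(\xi)$ for all $\xi\in K$.*

**(ii)** *$\|P_{C_{j+1}}u\|\ge\varepsilon/4$ for all $u\in\operatorname{conv}U_j(K)$.*

*Proof.* Take a positive integer $R$ with $\|\xi\|\le R/2$ on $K\cup T(K)$, and put
$$e(\xi)=\frac{(1,\xi/R)}{\|(1,\xi/R)\|}.$$
The map $e$ is injective and is bi-Lipschitz on bounded sets. Also $\langle e(\xi),e(\xi')\rangle\ge1/2$ on $K\cup T(K)$. For $\xi\in K$ and a rational $\varepsilon\in(0,1/4]$, define
$$a(\xi)=\varepsilon\big(e(\xi)-e(T\xi)\big),\qquad H(\xi)=\Big(a(\xi),\sqrt{1-\|a(\xi)\|^2}\Big).$$
If $\varepsilon$ is small, then $\|H(\xi)-H(\xi')\|\le\|e(\xi)-e(\xi')\|$ on $K$. All these vectors have norm one, so
$$\big\langle (e(\xi),H(\xi)),\,(e(\xi'),-H(\xi'))\big\rangle\le0,\quad\text{with equality if }\xi=\xi'.\tag{3}$$

In $\mathbb R^{d+1}\times\mathbb R^{d+1}\times\mathbb R$ put
$$\begin{aligned}
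C_0&=\{(\alpha,0,0):\alpha\in\mathbb R^{d+1}\},& U_0(\xi)&=(e(\xi),0,0),\\
C_1&=\{w:\langle w,(e(\xi),-H(\xi))\rangle\le0\ \ \forall\xi\in K\},& U_1(\xi)&=(e(\xi),H(\xi))/\sqrt2,\\
C_2&=\{(\varepsilon\alpha,-\alpha,0):\alpha\in\mathbb R^{d+1}\},& U_2(\xi)&=(\varepsilon e(T\xi),-e(T\xi),0)/\sqrt{1+\varepsilon^2}.
\end{aligned}$$
By (3), the identity $U_0=\frac12(e,H)+\frac12(e,-H)$ splits $U_0(\xi)$ into orthogonal elements of $C_1$ and of its polar cone. Thus $P_{C_1}U_0=U_1/\sqrt2$. The other two cones are subspaces, and direct computation gives
$$P_{C_2}U_1=\frac{\varepsilon}{\sqrt{2(1+\varepsilon^2)}}\,U_2,\qquad P_{C_0}U_2=\frac{\varepsilon}{\sqrt{1+\varepsilon^2}}\,U_3.$$
This proves (i), with all three factors at least $\varepsilon/2$.

The product $\langle U_j(\xi),U_{j+1}(\xi')\rangle$ equals the corresponding factor times $\langle e(\xi),e(\xi')\rangle$ if $j=0$, and times $\langle e(T\xi),e(T\xi')\rangle$ if $j=1,2$. It is therefore at least $\varepsilon/4$. Since $\|P_Cu\|\ge\langle u,u'\rangle$ for every unit vector $u'$ of a closed convex cone $C$, we obtain (ii). $\square$

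For a closed convex cone $C$ we will also use the formula
$$P_{C\cap\rho\mathbb B}\,w=\rho\,\frac{P_Cw}{\|P_Cw\|}\qquad\text{if }\ \|P_Cw\|\ge\rho>0.\tag{4}$$
To check it, call the right-hand side $\bar w$. Then $w-P_Cw$ is normal to $C$ at $\bar w$, and $P_Cw-\bar w$ is normal to $\rho\mathbb B$ at $\bar w$.

The next lemma supplies a clock that is driven by the stepsizes and selects the cone.

**Lemma 3.2.** *There exist a rational diagonal matrix $D\succ0$, rational points $\kappa_0,\kappa_1,\kappa_2\in\mathbb R^2$, and a rational $\delta>0$ with the properties below. Here $\mathbf 1=(1,1)$, $A_\lambda\kappa:=\mathbf 1+\lambda D\kappa$, and $B_j(\rho)$ is the closed disc of radius $\rho$ about $\kappa_j$.*

**(i)** *The discs $B_j(2\delta)$ are disjoint, and $A_{\ell_j}$ maps $B_j(2\delta)$ into $B_{j+1}(\delta/2)$.*

**(ii)** *If $\lambda>0$ and $A_\lambda B_i(2\delta)$ meets $B_j(2\delta)$, then $j=i+1$ and $|\lambda-\ell_i|<\Delta$.*

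*Proof.* Let $D=\operatorname{diag}(2\vartheta,\vartheta)$ with $0<2\vartheta\max_j\ell_j\le1/4$. Each $A_{\ell_j}$ is then a $1/4$-contraction, so there is a unique cycle $\kappa_{j+1}=A_{\ell_j}\kappa_j$. As $\vartheta\downarrow0$, the ratio of the two coordinates of $\kappa_{j+1}$ is $1+\vartheta\ell_j+O(\vartheta^2)$. Fix a rational $\vartheta$ so small that the $\kappa_j$ are pairwise linearly independent. Then (i) holds for all small $\delta$.

The equation $A_\lambda\kappa_i=\kappa_j$ means $\lambda\kappa_i=\ell_{j-1}\kappa_{j-1}$, which forces $j=i+1$ and $\lambda=\ell_i$. If (ii) failed along a sequence $\delta\downarrow0$, the corresponding numbers $\lambda$ would be bounded because $D\kappa_i\neq0$. A subsequential limit would contradict the preceding sentence. $\square$

We can now define the objective. Put $\theta(\kappa)=\frac12\langle D^{-1}(\kappa-\mathbf 1),\kappa-\mathbf 1\rangle$. For $j=0,1,2$ consider the compact sets
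$$Z_j=[0,1]\times B_j(2\delta)\times(C_j\cap\mathbb B),$$
$$\Gamma_j=\{(\tau,\kappa,U_j(\xi)):\ \xi\in K,\ 0\le\tau\le\zeta(\xi),\ \kappa\in B_j(\delta)\}\subset Z_j,$$
and let
$$\Pi=\bigcup_{j=0}^2\big\{(\tau,\kappa,u,b)\in Z_j\times[0,1]:\ b\ge\operatorname{dist}\big((\tau,\kappa,u),\Gamma_j\big)\big\}.$$
The union is disjoint, and we call $j$ the *phase* of a point $\pi=(\tau,\kappa,u,b)\in\Pi$. With $n=2d+7$, define
$$X(\pi)=(\tau-b^2,\ b,\ \tau^2\kappa,\ \tau^3u)\in\mathbb R^n,\qquad V(\pi)=\frac{\tau^p}{p}+b^2\tau+\tau^{2p}\theta(\kappa),$$
and
$$h(v)=\max_{\pi\in\Pi}\{\langle v,X(\pi)\rangle-V(\pi)\},\qquad f(x)=\max_{v\in\mathbb B}\{\langle v,x\rangle-h(v)\},\qquad L(x,y)=f(x)+|y|.\tag{5}$$

Here $\tau$ is the scale, $\kappa$ is the clock, and $u$ holds the state of the system. The variable $b$ detects departures from $\Gamma_j$. When $b>0$, the term $b^2\tau$ makes the cost grow linearly in $\tau$, and this is what will cause termination.

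Throughout, we split vectors as $x=(t,s,c,w)$ and $v=(\sigma,\beta,\gamma,\omega)$ according to the four blocks of $X$. The expression maximized in the definition of $h(v)$ is
$$J_v(\pi)=\beta b-(\sigma+\tau)b^2+\sigma\tau-\frac{\tau^p}p+\tau^2\langle\gamma,\kappa\rangle-\tau^{2p}\theta(\kappa)+\tau^3\langle\omega,u\rangle.\tag{6}$$

Let $\Pi(v)$ be its set of maximizers. Conjugacy and the subdifferential formula for a maximum over a compact set [9, Section VI.4.4] give, for $\|v\|<1$,
$$v\in\partial f(x)\iff x\in\partial h(v)=\operatorname{conv}X(\Pi(v)).$$
In this situation
$$x=\mathbb E[X],\qquad f(x)=\langle v,x\rangle-h(v)=\mathbb E[V],\tag{7}$$
where $\mathbb E$ denotes an average, with positive weights, over finitely many points of $\Pi(v)$. We call these points *atoms*.

**Lemma 3.3.** *For all sufficiently small $v$ and all $(\tau,\kappa,u,b)\in\Pi(v)$, we have:*

**(i)** *If $\tau>0$, then $b^2<\sigma$ and $\tau\le(2p\sigma)^\nu\le\sigma$.*

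**(ii)** *If $\sigma>0$, then $(b-\hat b)^2\le\tau$, where $\hat b$ maximizes $\phi(b')=\beta b'-\sigma b'^2$ on $[0,1]$.*

**(iii)** *If $\sigma>0\ge\beta$, then $b^2\le\tau$ and $\tau=\sigma^\nu(1+o(1))$, uniformly as $v\to0$.*

*Proof.* Fix $\xi^0\in K$ with $\zeta(\xi^0)>0$. The points $(0,\kappa_0,U_0(\xi^0),b')$ with $b'\in[0,1]$ lie in $\Pi$, so $h(v)\ge\max_{[0,1]}\phi$. Since $p<2$, for small $v$ the terms of (6) containing $\gamma$ and $\omega$ add up to at most $\tau^p/(2p)$. Therefore
$$0\le\max_{[0,1]}\phi-\phi(b)\le(\sigma-b^2)\tau-\frac{\tau^p}{2p}.$$
This yields (i). It also yields (ii), because $\phi(\hat b)-\phi(b)\ge\sigma(b-\hat b)^2$.

In case (iii) we have $\hat b=0$, and thus $b^2\le\tau$. Write $\tau=a\sigma^\nu$, where $a$ is bounded by (i). Compare our maximizer with $(\sigma^\nu,\kappa_0,U_0(\xi^0),0)\in\Pi$. The terms of (6) containing $b$ are nonpositive. At both points the last three terms are $O(\sigma^{2\nu})=o(\sigma^{\nu+1})$. Hence
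$$a-a^p/p\ge1-1/p-o(1).$$
The left-hand side has its unique maximum at $a=1$, so $a\to1$. $\square$

**Theorem 3.4.** *The function $L$ in (5) is convex, coercive, Lipschitz, and $\mathbb Q$-semialgebraic, and a formula for it can be computed from the system. Its minimum is $0$, and its solution set is $S\times\{0\}$, where*
$$S=\{(t,s,0,0):\ -s\le t\le-s^2\}.$$
*It satisfies the PLK condition with exponent $q$ at every minimizer, and with no smaller exponent at the origin.*

*Proof.* The rational parameters in Lemmas 3.1 and 3.2 are subject to first-order requirements, so they can be found by search and Tarski's theorem. All the subsequent definitions are first-order.

By (5), $f$ is convex and $1$-Lipschitz, and $f(x)\ge\|x\|-\max_{\mathbb B}h$. Since $h\ge0=h(0)$, we have $f\ge0=f(0)$. Moreover,
$$\arg\min f=\partial h(0)=\operatorname{conv}\{(-b^2,b,0,0):0\le b\le1\}=S.$$

If $v\in\partial f(x)$ is small, then (7) and Lemma 3.3(i) give $f(x)=\mathbb E[V]=O(\|v\|^{1/q})$. Enlarging the constant to cover the other subgradients, we get
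$$f(x)^q\le M\operatorname{dist}(0,\partial f(x))\quad\text{whenever } f(x)\le1.$$
This is the PLK condition for $L$ at points with $y=0$. At points with $y\ne0$, all subgradients of $L$ have norm at least one.

Finally, take $v=(\sigma,0,0,0)$ with $\sigma\downarrow0$, and let $x=X(\pi)$ for some $\pi\in\Pi(v)$. Then $v\in\partial f(x)$. By Lemma 3.3(iii), $x\to0$ and $f(x)=V(\pi)\ge(1/p+o(1))\|v\|^{1/q}$. This excludes every exponent below $q$. $\square$

## 4 Main Results

For the function (5), the sequence $y_k$ reaches $0$ in finitely many steps, while $x_k$ follows the proximal point algorithm for $f$. Write $x_k=(t_k,s_k,c_k,w_k)$ and
$$v_k=(\sigma_k,\beta_k,\gamma_k,\omega_k):=\frac{x_k-x_{k+1}}{\lambda_k}\in\partial f(x_{k+1}).$$
Since $0$ minimizes $f$, we have $\|x_{k+1}\|^2+\|x_k-x_{k+1}\|^2\le\|x_k\|^2$. Hence $\{x_k\}$ is bounded, and
$$\|v_k\|\le\|x_0\|/r_-,\qquad v_k\to0.\tag{8}$$

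We begin with two lemmas. The first shows that a run can avoid termination only by following the system.

**Lemma 4.1.** *There is $\bar v>0$ with the following property. Suppose that a run does not terminate, that $s_0\ge0$, and that $\|v_k\|\le\bar v$ for all $k$. Then there are phases $j_k$ such that, for all $k\ge1$:*

**(i)** *$j_{k+1}=j_k+1$ and $|\lambda_k-\ell_{j_k}|<\Delta$.*

**(ii)** *$w_{k+1}$ is a positive multiple of $P_{C_{j_{k+1}}}w_k$.*

**(iii)** *$w_{k+1}$ is a positive multiple of $U_{j_{k+1}}(\xi)$ for some $\xi\in K$ with $\zeta(\xi)>0$.*

*Proof.* All terms $o(1)$ below refer to $\bar v\to0$ and are uniform in $k$ and in the run. We represent $x_{k+1}$ by atoms in $\Pi(v_k)$, as in (7).

*Step 1: $s_k=0$ for all $k$.* Since the run does not terminate, $f(x_{k+1})>0$, and so some atom has $\tau>0$. By Lemma 3.3(i), $\sigma_k>0$ and this atom has $b<\sqrt{\sigma_k}$. Two applications of Lemma 3.3(ii) show that every atom has $b\le3\sqrt{\sigma_k}<1$. In particular,
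$$0\le s_{k+1}=\mathbb E[b]\le3\sqrt{\sigma_k}\to0.$$

Slightly increasing $b$ keeps an atom in $\Pi$, so the derivative of (6) in $b$ is nonpositive there. That is, $\beta_k\le2(\sigma_k+\tau)b\le4\sigma_kb$. Averaging and multiplying by $\lambda_k$, we obtain
$$s_k\le\big(1+4(t_k-t_{k+1})\big)s_{k+1}\le\exp\big(4(t_k-t_{k+1})\big)\,s_{k+1}.$$
The sequence $s_k\exp(-4t_k)$ is thus nonnegative, nondecreasing, and convergent to zero. It must vanish identically.

It follows that $\beta_k=0$ and that every atom has $b=0$. An atom of phase $j$ therefore satisfies $(\tau,\kappa,u)\in\Gamma_j$. Lemma 3.3(iii) and the identities $t_{k+1}=\mathbb E[\tau]$ and $t_k=t_{k+1}+\lambda_k\sigma_k$ give
$$\tau=\sigma_k^\nu(1+o(1))=t_{k+1}(1+o(1)),\qquad t_k=\lambda_k\sigma_k(1+o(1)),\qquad t_{k+1}=o(t_k).\tag{9}$$

*Step 2: optimality conditions.* Take an atom of phase $j$. Keeping $\tau$ fixed, move $(\kappa,u)$ a fraction $\alpha$ of the way toward any point of the convex set $B_j(2\delta)\times(C_j\cap\mathbb B)$. We remain in $\Pi$ by taking $b=O(\alpha)$. Since $\beta_k=0$, this choice of $b$ changes (6) only by $O(\alpha^2)$. Hence $(\kappa,u)$ satisfies the first-order condition for maximizing the concave function
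$$\tau^2\langle\gamma_k,\kappa\rangle-\tau^{2p}\theta(\kappa)+\tau^3\langle\omega_k,u\rangle$$
on that convex set. As $\kappa$ is interior to $B_j(2\delta)$, this means that
$$\kappa=\mathbf 1+\tau^{2-2p}D\gamma_k,\qquad u\in\arg\max\{\langle\omega_k,u'\rangle:\ u'\in C_j\cap\mathbb B\}.\tag{10}$$

By (9) and the boundedness of $\kappa$, all atoms satisfy
$$\kappa=\mathbf 1+D\gamma_k/\sigma_k^2+o(1).\tag{11}$$
They therefore share one phase, which we denote by $j_{k+1}$. Putting $\rho_{k+1}=\mathbb E[\tau^3]$ and averaging, we get for all $k\ge1$
$$c_k/t_k^2\in B_{j_k}(2\delta),\qquad w_k/\rho_k\in\operatorname{conv}U_{j_k}(K),\qquad\rho_k=t_k^3(1+o(1)).\tag{12}$$

*Step 3: the clock and the state.* Let $k\ge1$. By (9) and (12),
$$\frac{\gamma_k}{\sigma_k^2}=\frac{c_k-c_{k+1}}{\lambda_k\sigma_k^2}=\lambda_k\frac{c_k}{t_k^2}+o(1).$$
Then (11) shows that $A_{\lambda_k}(c_k/t_k^2)\in B_{j_{k+1}}(2\delta)$, and Lemma 3.2(ii) yields (i).

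Write $C=C_{j_{k+1}}$. By (10), the average $w_{k+1}/\rho_{k+1}$ maximizes $\langle w_k-w_{k+1},\cdot\rangle$ on $C\cap\mathbb B$. In other words, $w_{k+1}=P_{C\cap\rho_{k+1}\mathbb B}\,w_k$. Lemma 3.1(ii), (9), and (12) give
$$\|P_Cw_k\|\ge\varepsilon\rho_k/4>\rho_{k+1}.$$
Now (4) yields (ii), together with $\|w_{k+1}/\rho_{k+1}\|=1$. A unit vector that is an average of unit vectors equals each of them. So $w_{k+1}/\rho_{k+1}=u$ for every atom, and (iii) follows from $(\tau,\kappa,u)\in\Gamma_{j_{k+1}}$ and $\tau>0$. $\square$

The second lemma shows that every orbit can be followed. Given $t_*>0$ and $j\in\{0,1,2\}$, call $x=(t,s,c,w)$ a *$j$-code* of $\xi\in K$ if
$$0<t\le\min\{t_*,\zeta(\xi)\},\quad s=0,\quad c/t^2\in B_j(2\delta),\quad w=\rho\,U_j(\xi)\ \text{ with }\ \rho/t^3\in[1/2,2].$$

**Lemma 4.2.** *Let $t_*$ be sufficiently small, let $x$ be a $j$-code of $\xi$, and let $x'$ be the proximal step for $f$ from $x$ with stepsize $\ell_j$. If $j<2$, then $x'$ is a $(j+1)$-code of $\xi$. If $j=2$ and $T\xi\in K$, then $x'$ is a $0$-code of $T\xi$.*

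*Proof.* Here $o(\cdot)$ refers to $t\to0$, uniformly over all codes. Put $v=(x-x')/\ell_j$, which is $O(t)$ by (8), and represent $x'=(t',s',c',w')$ as in (7).

By Lemma 3.3(i), all atoms have $\tau=O(t^\nu)=o(t)$. Since $t'\le\mathbb E[\tau]$ and $s'\ge0$, we have $\sigma>0\ge\beta$. Lemma 3.3(iii) gives $b^2\le\tau=\sigma^\nu(1+o(1))$. Hence $t'=o(t)$, $c'=o(t^2)$, and $w'=o(t^3)$, so that
$$\sigma=\frac t{\ell_j}(1+o(1)),\qquad\tau^{2-2p}\gamma=\ell_j\frac c{t^2}+o(1),\qquad\tau^{3-2p}\omega=o(1).\tag{13}$$

Put $u^*=U_{j+1}(\xi)$ and $\kappa^*=A_{\ell_j}(c/t^2)\in B_{j+1}(\delta/2)$. Every atom has $\tau\le t/2\le\zeta(\xi)/2$. By Definition 2.3,
$$(\tau,\kappa',u^*,0)\in\Pi\quad\text{for all }\kappa'\in B_{j+1}(\delta).\tag{14}$$

We first compare an atom with the point (14) for $\kappa'=\kappa^*$. Drop the nonpositive terms of (6) containing $b$, divide by $\tau^{2p}$, and use (13). This gives
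$$\chi(\kappa)\ge\chi(\kappa^*)-o(1),\qquad\text{where }\chi:=\langle\ell_jc/t^2,\cdot\rangle-\theta.$$
The function $\chi$ is strongly concave with maximizer $\kappa^*$. Hence every atom has $\kappa\in B_{j+1}(\delta)$, and so it has phase $j+1$.

Next we compare the atom with the point (14) for $\kappa'=\kappa$. This gives
$$\sigma b^2\le\tau^3\langle\omega,u-u^*\rangle.\tag{15}$$
Put $\rho'=\mathbb E[\tau^3]=o(t^3)$. By Lemma 3.1 and (4), the vector $\rho'u^*$ is the projection of $w$ onto $C_{j+1}\cap\rho'\mathbb B$. This set contains $w'$, so $\langle w-\rho'u^*,w'-\rho'u^*\rangle\le0$. Averaging (15), we arrive at
$$\ell_j\sigma\,\mathbb E[b^2]\le\langle w-w',\,w'-\rho'u^*\rangle\le-\|w'-\rho'u^*\|^2.$$
Therefore $w'=\rho'u^*$ and all atoms have $b=0$.

It follows that $s'=0$, $0<t'\le t/2$, and $\tau=t'(1+o(1))$ for every atom. Hence $c'/t'^2\in B_{j+1}(2\delta)$ and $\rho'/t'^3\in[1/2,2]$, as required. $\square$

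Fix a rational $t_*$ for which Lemma 4.2 holds and all codes satisfy $\|x\|\le r_-\bar v$. For $\xi\in K$ with $\zeta(\xi)>0$, put
$$x(\xi)=\big(t,\ 0,\ t^2\kappa_0,\ t^3((1,\xi/R),0,0)\big),\qquad t=\min\{t_*,\zeta(\xi)\}.$$
This is a $0$-code of $\xi$, and it is rational if $\xi$ and $\zeta(\xi)$ are. We refer to $\lambda_k=\mu_k=\ell_{k\bmod3}$ as the *cyclic stepsizes*.

**Theorem 4.3.** *For the function $L$ in (5), the following hold:*

**(i)** *For $\xi\in K$ with $\zeta(\xi)>0$, the run from $(x(\xi),0)$ with the cyclic stepsizes terminates if and only if $\xi$ is not immortal.*

**(ii)** *$L$ has the finite termination property if and only if the system has no immortal point.*

**(iii)** *Every run with $\lambda_{k+2}-\lambda_k\to0$ terminates.*

*Proof.* **(i)** If $\xi$ is immortal, then every iterate is a code by Lemma 4.2. A code has $t>0$, so it lies outside $S$ and is not fixed by a proximal step. Thus the run does not terminate.

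Otherwise let $\xi'$ be the last point of the orbit in $K$. By Lemma 4.2, for some $k$ divisible by $3$ the iterates $x_k,x_{k+1},x_{k+2}$ are a $0$-code, a $1$-code, and a $2$-code of $\xi'$. Suppose that the run does not terminate. By (8), Lemma 4.1 applies, and its assertion (i) forces $j_{k+3}=0$. By Lemma 4.1(ii) and Lemma 3.1(i), the direction of $w_{k+3}$ is $U_0(T\xi')$. By Lemma 4.1(iii), this direction lies in $U_0(K)$. As $U_0$ is injective, $T\xi'\in K$, a contradiction.

**(ii)** An immortal point gives a nonterminating run by (i). Conversely, by (7) and (8), a tail of any nonterminating run satisfies the assumptions of Lemma 4.1. Choose a large $k$ with $j_k=0$. The direction of $w_k$ is $U_0(\xi)$ for some $\xi\in K$ with $\zeta(\xi)>0$. Three applications of Lemma 4.1(ii) and Lemma 3.1(i) show that the direction of $w_{k+3}$ is $U_0(T\xi)$. As above, $T\xi\in K$. By induction, $\xi$ is immortal.

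**(iii)** On the tail of a nonterminating run, Lemma 4.1(i) implies $|\lambda_{k+2}-\lambda_k|>\Delta$. $\square$

By (9) and (12), every nonterminating run converges to the origin, with $\|z_{k+1}\|\sim(\|z_k\|/\lambda_k)^{\nu}$. Theorem 4.3 thus separates exactly the two cases of the alternative in [6].

Let $\mathcal F_q$ be the class of functions $L(x,y)=f(x)+|y|$ on $\mathbb R^{21}\times\mathbb R$ that

- are convex, coercive, Lipschitz, and $\mathbb Q$-semialgebraic;
- have the solution set $S\times\{0\}$;
- satisfy the PLK condition with exponent $q$ at every minimizer, and with no smaller exponent at the origin.

**Theorem 4.4.** *Let $q\in(0,1/2)$ be rational, let $0<r_-<r_+$, and let $\ell_0,\ell_1,\ell_2$ be distinct rationals in $(r_-,r_+)$.*

**(i)** *From a three-counter machine one can compute a function in $\mathcal F_q$ that has the finite termination property if and only if the machine halts on every input. Thus this property is $\Pi^0_2$-hard on $\mathcal F_q$.*

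**(ii)** *Given a computably enumerable list of first-order conditions, each sufficient for the finite termination property on $\mathcal F_q$, some $L\in\mathcal F_q$ has the property but satisfies none of the conditions. The same is true for the failure of the property.*

**(iii)** *There is a single $L\in\mathcal F_q$ for which no algorithm decides, given a rational $z_0$, whether the run from $z_0$ with the cyclic stepsizes terminates. No computable function of $z_0$ bounds the number of steps of those runs that do terminate.*

*Proof.* Assertion (i) combines Lemma 2.4(ii), Theorem 3.4, and Theorem 4.3(ii), with $d=7$ and $n=21$.

Suppose that a list as in (ii) covered all cases. By Tarski's theorem and (i), we could then enumerate the machines that halt on every input or, in the second case, those that do not. Neither set is computably enumerable.

For (iii), apply the construction to a machine with an undecidable halting set. By Lemma 2.4(i) and Theorem 4.3(i), the run from the rational point $(x(\xi_N),0)$ terminates exactly when the machine halts on $N$. Whether a run terminates within a given number of steps is a first-order question. A computable bound on that number would therefore decide halting. $\square$

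Even the simplest system shows that the alternative can depend on the stepsizes.

**Example 4.5.** Take $K=\{0\}\subset\mathbb R$, $T(0)=0$, and $\zeta=1$. By Theorem 3.4, the resulting convex function $f$ on $\mathbb R^9$ has smallest PLK exponent $q>0$ at the origin. Nevertheless, by Theorem 4.3(iii), the algorithm terminates from every starting point whenever the stepsizes are constant, convergent, or of period two. With the cyclic stepsizes, which may be prescribed arbitrarily close together, the run from $(x(0),0)$ never terminates.

The last theorem shows that a solution set with more than one point is essential in Theorem 4.4. It holds for the general coupled and nonconvex problem (1). An analogous "one step or never" alternative for convex alternating projections appears in [12].

**Theorem 4.6.** *Assume $(\mathcal H)$ and $(\mathcal H_1)$, and let $L$ be coercive with exactly one stationary point $z^*$.*

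**(i)** *There is $\eta>0$ such that, for every run and every $k$ with $L(z_k)\le L(z^*)+\eta$, either $z_{k+1}=z^*$ or the run never terminates.*

**(ii)** *$L$ has the finite termination property if and only if $z^*$ is a sharp minimizer, that is,*
$$\liminf_{z\to z^*}\frac{L(z)-L(z^*)}{\|z-z^*\|}>0.\tag{16}$$

**(iii)** *For $\mathbb Q$-semialgebraic functions of this kind, the finite termination property is decidable. If the subproblems in (2) have unique solutions, then so is termination from a rational point under computable rational stepsizes.*

*Proof.* The point $z^*$ is the unique minimizer, and the sublevel sets of $L$ shrink to it. By Lemma 2.1, every run converges to $z^*$, in value as well, and it terminates exactly when it reaches $z^*$.

Assume that $z^*=0$ and $L(0)=0$, and put $F=L(\cdot,0)\ge0$ and $G=L(0,\cdot)\ge0$. Then $L(x,y)=F(x)+G(y)+\widetilde Q(x,y)$, where
$$\widetilde Q(x,y)=Q(x,y)-Q(x,0)-Q(0,y)+Q(0,0).$$
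By $(\mathcal H)$, we have $|\widetilde Q(x,y)|\le\Lambda\|x\|\|y\|$ near $0$ for some $\Lambda$. Comparing each subproblem in (2) with the candidate $0$ gives, near the origin,
$$F(x_{k+1})\le\Big(\frac{\|x_k\|}{r_-}+\Lambda\|y_k\|\Big)\|x_{k+1}\|,\qquad G(y_{k+1})\le\Big(\frac{\|y_k\|}{r_-}+\Lambda\|x_{k+1}\|\Big)\|y_{k+1}\|.\tag{17}$$

We also need the following observation.

$(*)$ *Let $\Phi\in\{F,G\}$, and let $0\ne a_i\to0$ satisfy $\Phi(a_i)=o(\|a_i\|)$. Then, for infinitely many $i$, there is no $\lambda>0$ for which $0$ minimizes $\Phi+\frac1{2\lambda}\|\cdot-a_i\|^2$.*

To see this, pass to a subsequence along which $a_i/\|a_i\|\to\bar a$ and $\langle a_i,\bar a\rangle>0$. If $0$ were such a minimizer for some $i$ and $\lambda$, then $\lambda\Phi(a_l)\ge\langle a_i,a_l\rangle-\|a_l\|^2/2$ for all $l$. Dividing by $\|a_l\|$ and letting $l\to\infty$ gives $0\ge\langle a_i,\bar a\rangle$, a contradiction.

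**(i)** Since the values decrease along a run, it suffices to find $\eta>0$ such that
$$L(z_k)\le\eta\ \text{ and }\ z_{k+2}=0\quad\Longrightarrow\quad z_{k+1}=0.\tag{18}$$
If there is none, then there are triples of consecutive iterates $z^i$, $(\tilde x^i,\tilde y^i)\ne0$, $0$ with $L(z^i)\to0$. By (17), $F(\tilde x^i)=o(\|\tilde x^i\|)$ and $G(\tilde y^i)=o(\|\tilde y^i\|)$.

The last $y$-step says that $0$ minimizes $G+\frac1{2\mu}\|\cdot-\tilde y^i\|^2$ for some $\mu$. By $(*)$, $\tilde y^i=0$ for all large $i$. Then $\tilde x^i\ne0$, and the last $x$-step says that $0$ minimizes $F+\frac1{2\lambda}\|\cdot-\tilde x^i\|^2$ for some $\lambda$. This contradicts $(*)$.

**(ii)** Under (16), the estimates (17) force $z_{k+1}=0$ for large $k$. If (16) fails, then $F$ or $G$ admits a sequence as in $(*)$, because $\widetilde Q(z)=O(\|z\|^2)$. Start from $(a_i,0)$ or $(0,a_i)$, respectively, with a large index $i$ provided by $(*)$. Then $L(z_0)\le\eta$ and $z_1\ne0$, so the run never terminates by (i).

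**(iii)** Condition (16) is first-order. For a single run, enlarge $(r_-,r_+)$ to have rational endpoints. Then (18) is first-order as well, so a valid rational $\eta$ can be found by search. The iterates are real algebraic and can be computed exactly. Compute them until $L(z_k)\le L(z^*)+\eta$, and test whether $z_{k+1}=z^*$. $\square$

## 5 Discussion of Applications to Noncooperative Games and Behavioral Science

In the interpretation of [6], scheme (2) describes two players who act in turn and pay a cost to move, weighted by $1/\lambda_k$ and $1/\mu_k$. Termination means that play comes to rest after finitely many moves, and it is attributed there to sharpness of the payoffs.

Theorem 4.6 confirms this explanation when the potential is coercive and has a single stationary point. Sharpness is then necessary and sufficient for all plays to come to rest, whatever the costs to move.

With a continuum of equilibria, no such explanation is complete. In Example 4.5, play always comes to rest under constant costs, while a small periodic fluctuation of those costs can keep it going forever. By Theorem 4.4, no first-order refinement of sharpness characterizes the games that come to rest under all admissible costs, even when the potential is convex and the players do not interact.

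By Theorem 4.3(iii), all our examples terminate under constant stepsizes. We do not know whether termination is decidable for semialgebraic problems with lower PLK exponents when the stepsizes are required to be constant.
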